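\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{Consumption and investment with bounded downside risk:\\
optimal deterministic proportions at every risk level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kl\"uppelberg and Pergamenchtchikov posed the problem of maximizing power utility
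of consumption and terminal wealth over deterministic proportions, under a bound on
Value-at-Risk or Expected Shortfall at all times. For a strictly concave utility of
consumption they solved it for sufficiently tight bounds and, when the two exponents
agree, for sufficiently loose ones. We treat this case at every risk level and every
confidence level $\alpha<1/2$. A solution always exists. If the interest rate is a
nonnegative constant and the market price of risk has constant norm, then every risky
solution has at most three phases, each governed by an explicit differential
equation, and is fixed by three numbers. For time-dependent coefficients we obtain
necessary conditions for optimality. Under an explicit bound on the market price of
risk they are also sufficient, the solution is unique, and we find the exact risk
level at which investment in stocks begins.
\end{abstract}

\section{Introduction}

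We study a fund which pays out part of its wealth during an interval $[0,T]$ and
delivers the rest at time $T$. Its manager maximizes expected utility, as in
Merton~\cite{Me}. At every date the Value-at-Risk (VaR) or the Expected Shortfall (ES)
of the fund must stay below a fraction $\zeta$ of the value of a pure bond investment.

Risk limits at maturity alone are treated by Basak and Shapiro~\cite{BS}, by Emmer,
Kl\"uppelberg and Korn~\cite{EKK} and, in incomplete markets, by Hu, Pesenti and
Shi~\cite{HPS}. The uniform limit considered here is due to Kl\"uppelberg and
Pergamenchtchikov~\cite{KP}. They use the utilities $c^{\gamma_1}$ and $x^{\gamma_2}$,
and the proportions of wealth consumed and invested are deterministic. For
$\gamma_1<1$ their main theorems give sufficient conditions, satisfied only by small
enough $\zeta$, for the optimal strategy to be riskless. For $\gamma_1=\gamma_2$ and
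large $\zeta$ they show that Merton's strategy respects the limit. The levels in
between are not treated, and for $\gamma_1\ne\gamma_2$ no risky solution is found.
The gap can be wide. In Example~\ref{ex:num} it is roughly $0.05<\zeta<0.96$ for ES.

Nguyen~\cite{Ng} carries the two extreme regimes over to jump-diffusions. Chouaf and
Pergamenchtchikov~\cite{CP} treat the problem without consumption, allowing random
strategies and a modified VaR. The closest result on intermediate levels is
in~\cite{KPlog}. It concerns logarithmic utility and assumes
$|z_\alpha|\ge2(T+1)\|\theta\|_T$, where $z_\alpha$ is the normal quantile and $\theta$
the market price of risk. There the optimal portfolio is the unconstrained one times a
function of time. The proof uses that the cost function splits into a consumption
part and a concave investment part, and that the limit matters only at $T$. For power
utility the cost function does not split and need not be concave. Moreover, the limit
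can bind before $T$.

In this paper $0<\gamma_1<1$, $0<\gamma_2\le1$, $0<\zeta<1$, $0<\alpha<1/2$ and
$\|\theta\|_T>0$. For both risk measures, and for the controls of~\cite{KP}, we prove
the following.
\begin{itemize}
\item An optimal control exists and satisfies a system of first order conditions.
Under the bound (C) on $\|\theta\|_T$ stated below, exactly one control satisfies this
system (Theorem~\ref{th:gen}).
\item A riskless control can be optimal only if $\zeta\le\zeta_0$, where $\zeta_0$ is
defined by one explicit equation. Under (C) this is also sufficient. Without (C) we
give a sufficient condition which contains those of~\cite{KP}
(Theorem~\ref{th:riskless}).
\item If $r_t\ge0$, $|z_\alpha|\ge2\|\theta\|_T$ and $T|\theta_t|^2\le2$, then only the
limit at $T$ matters, and a risky solution is fixed by two numbers
(Theorem~\ref{th:mat}).
\item If $r\ge0$ and $|\theta|$ are constant, then for all values of the other
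parameters the dates before $T$ at which the limit binds form a single interval,
possibly empty. A risky solution is fixed by three numbers (Theorem~\ref{th:const}).
\end{itemize}
Measure-valued multipliers and boundary arcs are standard tools for state
constraints; see Hartl, Sethi and Vickson~\cite{HSV}. That theory does not by itself
bound the number of boundary arcs, and our main step is to do so
(Lemma~\ref{le:shape}). When (C) fails we do not claim uniqueness. The optimum is then
selected among the solutions of the first order conditions by comparing their values.

Section~\ref{sec:2} describes the market, the controls and the risk measures.
Section~\ref{sec:3} states the results and discusses them in examples.
Section~\ref{sec:4} contains the proofs. A lemma on the Gaussian tail is left to the
Appendix.

\section{Formulating the Problem}\label{sec:2}

\subsection{The Model}

The market of~\cite{KP} has a bond and $d$ stocks with prices
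\[
\dd S_0(t)=r_tS_0(t)\,\dd t,\qquad
\dd S_i(t)=S_i(t)\Big(\mu_i(t)\,\dd t+\sum_{j=1}^d\sigma_{ij}(t)\,\dd W_j(t)\Big),
\]
where $W$ is a $d$-dimensional Brownian motion. The coefficients are deterministic and
c\`adl\`ag, and $\sigma_t$ is invertible for almost all $t$. We write
\[
\theta_t=\sigma_t^{-1}(\mu_t-r_t\mathbf 1),\quad R_t=\int_0^tr_l\,\dd l,\quad
(y,h)_t=\int_0^ty_l\cdot h_l\,\dd l,\quad \|y\|_t^2=(y,y)_t .
\]
Throughout, $0<\|\theta\|_T<\infty$.

\subsection{The Control Processes}

A control is a pair $\varsigma=(y,v)$ of deterministic functions with
$y\in L^2([0,T];\mathbb R^d)$ and $0\le v\in L^1[0,T]$. The set of controls is $\cU$.
The fractions of wealth held in the stocks are $(\sigma_t^\top)^{-1}y_t$, and
consumption is $c_t=v_tX_t$. With $V_t=\int_0^tv_l\,\dd l$ and $s_t=\|y\|_t^2$, the
wealth from an endowment $x>0$ is
\[
X_t=x\exp\Big(R_t-V_t+(y,\theta)_t-\frac{s_t}2+\int_0^ty_l\cdot\dd W_l\Big).
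\]
We shall also describe a control by $(y,p)$, where
\[
p_t=v_te^{-V_t},\qquad K_t=\int_0^tp_l\,\dd l=1-e^{-V_t}.
\]
Each $p\ge0$ with $K_T<1$ comes from exactly one $v$, namely $v=p/(1-K)$.

\subsection{The Cost Function}

Fix $0<\gamma_1<1$ and $0<\gamma_2\le1$. Put $q=1/(1-\gamma_1)$ and
$H^i_t(y)=(y,\theta)_t-(1-\gamma_i)s_t/2$. Then
\begin{equation}\label{uQ}
\begin{aligned}
u_t&:=\E c_t^{\gamma_1}=(xp_t)^{\gamma_1}e^{\gamma_1(R_t+H^1_t(y))},\\
Q&:=\E X_T^{\gamma_2}=\big(x(1-K_T)\big)^{\gamma_2}e^{\gamma_2(R_T+H^2_T(y))}.
\end{aligned}
\end{equation}
With $P_t=\int_t^Tu_l\,\dd l$, the cost function is $J(\varsigma)=P_0+Q$.

\subsection{The Downside Risk Measures}

Fix $0<\alpha<1/2$. Let $z=|z_\alpha|$, where $z_\alpha$ is the standard normal
$\alpha$-quantile, and let $\varphi$ be the standard normal density. If $\lambda_t$ is
the $\alpha$-quantile of $X_t$, then
\[
\mathrm{VaR}_t=xe^{R_t}-\lambda_t,\qquad
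\mathrm{ES}_t=xe^{R_t}-\E(X_t\mid X_t\le\lambda_t).
\]
For a given $0<\zeta<1$, the chosen risk measure must not exceed $\zeta xe^{R_t}$ at
any $t\in[0,T]$. As observed in~\cite{KP}, the lognormal law of $X_t$ turns this into
\begin{equation}\label{con}
L_t:=(y,\theta)_t-V_t-f(\|y\|_t)\ \ge\ b:=\ln(1-\zeta),\qquad 0\le t\le T,
\end{equation}
where
\[
f(\rho)=z\rho+\frac{\rho^2}2\quad\text{for VaR},\qquad
f(\rho)=-\ln\Big(\frac1\alpha\int_{z+\rho}^\infty\varphi(l)\,\dd l\Big)
\quad\text{for ES}.
\]
Thus $f'(0)=z$ for VaR and $f'(0)=\varphi(z)/\alpha$ for ES. Put
$w(s)=f'(\sqrt s)/\sqrt s$ for $s>0$. By Lemma~\ref{le:f}, in both cases $f$ is convex,
$f(0)=0$ and
\begin{equation}\label{fw}
f'(\rho)\ge z+\rho,\qquad w>1,\qquad w'<0,\qquad (w')^2\le(w-1)w''.
\end{equation}
A control is \emph{feasible} if it satisfies \eqref{con}. Its \emph{contact set} is
the compact set $\cC=\{t\in[0,T]:L_t=b\}$. Since $L_0=0>b$, we have $0\notin\cC$.

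\section{Problems and Solutions}\label{sec:3}

\begin{problem}\label{P}
Maximize $J(\varsigma)$ over $\varsigma\in\cU$ subject to \eqref{con}.
\end{problem}

All four theorems of this section hold for VaR and for ES.

\subsection{General Coefficients}

For a control and a finite measure $\Lambda\ge0$ carried by its contact set, define
\begin{equation}\label{AB}
\begin{aligned}
A_t&=\gamma_1P_t+\gamma_2Q+\Lambda([t,T]),\\
B_t&=\gamma_1(1-\gamma_1)P_t+\gamma_2(1-\gamma_2)Q+\int_{[t,T]}w(s_l)\,\Lambda(\dd l).
\end{aligned}
\end{equation}

\begin{definition}
A feasible control with $v>0$ a.e.\ is an \emph{extremal} if, for some such $\Lambda$,
\begin{equation}\label{focv}
\gamma_1u_t=A_tv_t\quad\text{a.e.}
\end{equation}
and
\begin{equation}\label{focy}
\begin{cases}
B_ty_t=A_t\theta_t\quad\text{a.e.}&\text{if }\|y\|_T>0,\\
\|A\theta\|_T\le f'(0)\,\Lambda(\{T\})&\text{if }\|y\|_T=0.
\end{cases}
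\end{equation}
\end{definition}

We call a control \emph{risky} in the first case and \emph{riskless} in the second.
Lemma~\ref{le:contact} shows that $B$ is bounded in the risky case. With
$\bar\gamma=\max(\gamma_1,\gamma_2)$, some statements will use the condition
\begin{equation}\tag{C}
\sqrt{\bar\gamma}\,\|\theta\|_T\le1-\bar\gamma .
\end{equation}
It places no restriction on $x$, $r$, $\alpha$ or $\zeta$.

\begin{theorem}\label{th:gen}
Problem~\ref{P} has a solution, and every solution is an extremal. If \textup{(C)}
holds, then there is exactly one extremal, and it is the unique solution.
\end{theorem}

\subsection{The Riskless Regime}

Put $I_t=\int_0^te^{q\gamma_1R_l}\,\dd l$ and $\tau_t=I_t/I_T$. The riskless control
found in~\cite{KP} is
\[
\varsigma^0:\qquad y_t=0,\qquad v_t=\frac{\zeta\dot\tau_t}{1-\zeta\tau_t}.
\]
It is feasible, and its value is
\[
G(\zeta)=G_1\zeta^{\gamma_1}+G_2(1-\zeta)^{\gamma_2},\qquad
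G_1=x^{\gamma_1}I_T^{1/q},\quad G_2=x^{\gamma_2}e^{\gamma_2R_T}.
\]
We introduce
\[
\chi(\zeta)=\frac{\gamma_2G_2}{\gamma_1G_1}\,
\frac{\zeta^{1-\gamma_1}}{(1-\zeta)^{1-\gamma_2}},\qquad
\Psi(\zeta)=\frac{\|(1-\zeta\tau)\theta\|_T}{1-\zeta}+f'(0)\chi(\zeta).
\]
The function $\Psi$ is continuous on $(0,1)$ and increases strictly from
$\|\theta\|_T$ to $\infty$. If $f'(0)>\|\theta\|_T$, let $\zeta_0$ be the root of
$\Psi(\zeta)=f'(0)$. Otherwise let $\zeta_0=0$.

\begin{theorem}\label{th:riskless}
Consider Problem~\ref{P}.
\begin{enumerate}
\item[(i)] A riskless extremal exists if and only if $\zeta\le\zeta_0$, and then it is
$\varsigma^0$. In particular, for $\zeta>\zeta_0$ every solution is risky.
\item[(ii)] Under \textup{(C)}, the control $\varsigma^0$ is optimal if and only if
$\zeta\le\zeta_0$.
\item[(iii)] Whether or not \textup{(C)} holds, $\varsigma^0$ is the unique solution if
\begin{equation}\label{suff}
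\|\theta\|_T\le f'(0)(1-\zeta)(1-\chi(\zeta)).
\end{equation}
\item[(iv)] There is a level $\zeta$ with a riskless solution if and only if
$f'(0)>\|\theta\|_T$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorems on $\varsigma^0$ in \cite[Sections 3.2 and 3.3]{KP} assume, among other
things, that $G'(\zeta)>0$ and
\begin{equation}\label{old}
z\ge\Big(i+\frac{\bar\gamma\,G(\zeta)}{(1-\zeta)G'(\zeta)}\Big)\|\theta\|_T ,
\end{equation}
with $i=1$ for VaR and $i=2$ for ES. Put $A^0=\gamma_1G_1\zeta^{\gamma_1-1}$. Then
$G'=A^0(1-\chi)$ and $\bar\gamma G\ge A^0(\zeta+(1-\zeta)\chi)$, so that
$(1-\zeta)G'+\bar\gamma G\ge A^0$. Hence \eqref{old} gives
$z(1-\zeta)(1-\chi)\ge\|\theta\|_T$. Since $f'(0)\ge z$, part (iii) contains both
theorems for $\|\theta\|_T>0$.
\end{remark}

\begin{example}
Condition (C) cannot simply be dropped from (ii) or from the uniqueness of extremals.
Take VaR with $z=2$, and let $T=1$, $r=0$, $\gamma_1=1/2$, $\gamma_2=1$, $x=1/64$ and
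$b=-15/2$. Let $\|\theta\|_1=1$, with $\theta_t=0$ for $t<1-(1-\zeta)/2$. Then
$\chi=2\sqrt{x\zeta}<1/4$ and $\Psi(\zeta)<3/2+1/2=f'(0)$. So $\varsigma^0$ is an
extremal, and its value is at most $\sqrt x+x=9x$. The control $(3\theta,0)$ has
$L_t=-6\|\theta\|_t-\frac32\|\theta\|_t^2\ge b$ and the larger value $e^3x$.
\end{example}

\subsection{Risky Solutions when Only Maturity Matters}

Risky extremals have the form $y_t=k_t\theta_t$ with $k_t>0$. We abbreviate
\[
a=1-\frac kq,\qquad m=\gamma_1\Big(qr_t+|\theta_t|^2k\Big(q-\frac k2\Big)\Big),
\qquad w=w(s),
\]
and consider on $[0,T)$ the system
\begin{equation}\label{ode}
\dot k=-akv+k(kw-1)n,\qquad \dot v=v(v+m+qn),\qquad \dot s=|\theta_t|^2k^2,\quad s_0=0 .
\end{equation}
The function $n$ will be specified. Terms containing $n$ are read as zero where $n=0$.
By a \emph{trajectory} we mean a locally absolutely continuous solution on $[0,T)$
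with $k,v>0$, such that $(k\theta,v)\in\cU$ and the limits
$v_T=\lim_{t\uparrow T}v_t\in(0,\infty)$ and
$1/k_T=\lim_{t\uparrow T}1/k_t\in[0,\infty)$ exist. The \emph{terminal conditions} are
\begin{equation}\label{term}
\omega\le1,\qquad \frac1{k_T}=(1-\gamma_2)\omega+(1-\omega)w(s_T),\qquad
(1-\omega)(L_T-b)=0,
\end{equation}
where $\omega=\gamma_2Qv_T/(\gamma_1u_T)$. For $\gamma_1=\gamma_2$ this is simply
$\omega=v_T^{1-\gamma_1}$.

\begin{theorem}\label{th:mat}
Assume that $z\ge2\|\theta\|_T$, and that $r_t\ge0$ and $T|\theta_t|^2\le2$ a.e. Then
Problem~\ref{P} has the same solutions as the problem with the single constraint
$L_T\ge b$. Every risky solution is a trajectory with $n=0$ which satisfies
$L_T\ge b$ and \eqref{term}. It is determined by $(k_0,v_0)$, and its value is
\begin{equation}\label{val}
J=x^{\gamma_1}v_0^{\gamma_1-1}
\Big(1-e^{-V_T}+\frac{\gamma_1}{\gamma_2}\,\omega\,e^{-V_T}\Big).
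\end{equation}
If in addition \textup{(C)} holds and $\zeta>\zeta_0$, there is exactly one such
trajectory.
\end{theorem}

For $\gamma_1=\gamma_2$, the trajectory with $n=0$, $k\equiv q$ and $v_T=1$ is Merton's
control, which is optimal without constraints \cite[Section 3.1]{KP}. It therefore
solves Problem~\ref{P} exactly when it is feasible. This means
$\zeta\ge\zeta_1:=1-\exp(\min_tL_t)$, with $L$ computed for Merton's control.

\begin{example}\label{ex:num}
Let $T=1$, $r=0$, $|\theta_t|=0.7$, $\gamma_1=\gamma_2=1/2$ and $\alpha=0.05$. Then (C)
and the assumptions of Theorem~\ref{th:mat} hold. The critical levels are
approximately as follows.
\begin{center}
\begin{tabular}{lccc}
&largest $\zeta$ allowed by \eqref{old}&$\zeta_0$&$\zeta_1$\\ \hline
VaR&0.19&0.21&0.944\\
ES&0.05&0.26&0.965
\end{tabular}
\end{center}
The levels between the first and the last column are not covered in~\cite{KP}. The
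solution is $\varsigma^0$ up to $\zeta_0$. Beyond $\zeta_0$ it is the unique trajectory
of Theorem~\ref{th:mat}.
\end{example}

\subsection{Constant Coefficients}

Now let $r_t\equiv r\ge0$ and $|\theta_t|^2\equiv\vartheta>0$. Along a trajectory we
have $\dot L=-N$, where
\begin{equation}\label{N}
N=v+\vartheta k\Big(\frac{kw}2-1\Big).
\end{equation}
The value of $n$ which keeps $N$ constant is
\begin{equation}\label{nstar}
n^*(k,v,s)=\frac{\vartheta(kw-1)akv-v(v+m)-\vartheta^2k^4w'(s)/2}
{qv+\vartheta k(kw-1)^2}.
\end{equation}

\begin{definition}
Given $k_0,v_0>0$ and $t_2\in[0,T]$, solve \eqref{ode} with $n=0$ up to the first zero
$t_1$ of $N$ in $(0,T)$. Put $t_1=T$ if there is none. If $t_2>t_1$, continue with
$n=n^*(k,v,s)$ on $(t_1,t_2)$. At all remaining times use $n=0$. If the result is a
trajectory, we call $(k\theta,v)$ the \emph{three-phase control} with parameters
$(k_0,v_0,t_2)$.
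\end{definition}

\begin{theorem}\label{th:const}
Let $r\ge0$ and $|\theta|>0$ be constant. Let $x,T>0$, $0<\gamma_1<1$,
$0<\gamma_2\le1$, $0<\alpha<1/2$ and $0<\zeta<1$ be arbitrary.
\begin{enumerate}
\item[(i)] For every extremal, $\cC\cap(0,T)$ is empty, a point or an interval.
\item[(ii)] The risky extremals are exactly the feasible three-phase controls which
satisfy \eqref{term} and, if $t_2>t_1$, also $L_{t_1}=b$ and $n^*\ge0$ on $(t_1,t_2)$.
\item[(iii)] The solutions of Problem~\ref{P} are the controls of largest value among
$\varsigma^0$ and those in \textup{(ii)}. Under \textup{(C)}, there is no control as in
\textup{(ii)} if $\zeta\le\zeta_0$, and there is exactly one, the solution, if
$\zeta>\zeta_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The phases with $n=0$ can be integrated in elementary terms. Differentiation shows
that on each of them, for some constants $C_1$ and $C_2$,
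\begin{equation}\label{int}
\frac1{k_t}=\frac1q+C_1e^{V_t},\qquad
v_t=C_2e^{V_t}-q\gamma_1\Big(r+\frac{\vartheta k_t}2\Big).
\end{equation}
For $E=e^V$ we have $\dd t=\dd E/(Ev)$. Hence $t$, $s_t$ and $(y,\theta)_t$ are
integrals of rational functions of $E$. The first identity in \eqref{int} also holds
for time-dependent coefficients.
\end{remark}

\begin{example}\label{ex:arc}
The middle phase does occur. Take VaR, constant coefficients as above, and
$\gamma_1=\gamma_2=\gamma<1/2$. Let $T$ be so large that
$\rho_0=\sqrt{\vartheta T}-z>0$ and
\[
(\tfrac12-\gamma)\rho_0^2-z\rho_0\ge\ln(1+T).
\]
Then $\zeta_0=0$. Also $\zeta_1>0$, since Merton's control has $L_t<0$ for small $t>0$.
We claim that for \emph{every} $\zeta<\zeta_1$, every solution has $t_2>t_1$.

Otherwise $n=0$, and by Lemma~\ref{le:diff} we may take $\Lambda$ carried by $\{T\}$.
By \eqref{AB}, $1/k_t=B_t/A_t$ then lies between $1-\gamma$ and $w(s_T)$. For
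$\rho=\|y\|_T$ this gives $(y,\theta)_T\ge(1-\gamma)\rho^2$ and
$z+\rho=\rho w(s_T)\ge\|\theta\|_T$, that is, $\rho\ge\rho_0$. From $\dot v\ge v^2$ and
$v_T\le1$ we get $v_t\le1/(1+T-t)$. Therefore
\[
L_T\ge(\tfrac12-\gamma)\rho^2-z\rho-\ln(1+T)\ge0>b .
\]
So $\Lambda=0$, $k\equiv q$ and $v_T=1$. This is Merton's control, which is not
feasible.
\end{example}

\begin{conclusion}
With constant $r\ge0$ and $|\theta|$, an optimal fund which holds stocks starts
strictly within its risk limit. It may reach the limit, remain on it for one period of
time, and leave it again. After that it can return to the limit only at maturity. Its
consumption rate $v$ and its exposure factor $k$ change continuously on $[0,T)$. By
Example~\ref{ex:arc}, a limit imposed at maturity alone cannot in general replace the
uniform one.
\end{conclusion}

\section{Proofs}\label{sec:4}

\subsection{Proof of Theorem~\ref{th:gen}}\label{sub:gen}

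We work with the variables $(y,p)$. The function
$L_t=(y,\theta)_t+\ln(1-K_t)-f(\|y\|_t)$ is concave in them, so the feasible set is
convex.

\begin{lemma}\label{le:contact}
For a feasible control with $v>0$ a.e., we have $s_t>0$ at every $t\in\cC$ with $t<T$.
Hence $\cC\subset\{T\}$ if the control is riskless, and $w(s_t)$ is bounded on $\cC$ if
it is risky.
\end{lemma}

\begin{proof}
Suppose $t\in\cC$, $t<T$ and $s_t=0$. Then $V_t=-b$. For $l>t$ close to $t$,
\[
(y,\theta)_l\le\|y\|_l\big(\|\theta\|_l^2-\|\theta\|_t^2\big)^{1/2}
\le z\|y\|_l\le f(\|y\|_l).
\]
So $L_l\le-V_l<b$, a contradiction. The last claim follows because $\cC$ is compact.
\end{proof}

\emph{Step 1: existence.} The constraint at $T$ gives
$V_T+\|y\|_T^2/2\le\|y\|_T\|\theta\|_T-b$. Thus $\|y\|_T$, $V_T$ and $J$ are bounded on
the feasible set, which contains $(0,0)$. Choose a maximizing sequence $(y^j,p^j)$
such that $y^j\to y$ weakly in $L^2$ and $(p^j)^{\gamma_1}$ converges weakly in
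$L^{1/\gamma_1}$. Write the second limit as $p^{\gamma_1}$ with $p\ge0$. By weak lower
semicontinuity of norms, $\|y\|_t\le\liminf\|y^j\|_t$ and $K_t\le\liminf K^j_t$ for all
$t$. Hence $K_T<1$ and $(y,p)$ is feasible.

For fixed $h\in L^2$ the functions $t\mapsto(y^j-y,h)_t$ are equicontinuous and tend to
zero pointwise, hence uniformly. Since $\|y^j\|_t^2\ge\|y\|_t^2+2(y^j-y,y)_t$, we have
$H^i_t(y^j)\le H^i_t(y)+o(1)$ uniformly in $t$. Now \eqref{uQ} and the weak convergence
of $(p^j)^{\gamma_1}$ give $\limsup J(y^j,p^j)\le J(y,p)$.

\emph{Step 2: consumption is positive.} Let $(y,p)$ be optimal. The control
$(1-\varepsilon)(y,p)+\varepsilon(0,\zeta/T)$ is a mixture of feasible controls. If
$\{p=0\}$ had positive measure, then by \eqref{uQ} its value would be at least
$J(y,p)-C\varepsilon+C'\varepsilon^{\gamma_1}$ with $C'>0$. This exceeds $J(y,p)$ for
small $\varepsilon$. So $p>0$ a.e.

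\emph{Step 3: the derivative of the Lagrangian.} Let $(y,p)$ be feasible with $p>0$
a.e., and let $\Lambda$ be a finite measure on its contact set. Put
\[
\cL=J+\int(L_t-b)\,\Lambda(\dd t),\qquad
\widetilde A_t=\gamma_2Qe^{V_T}+\int_{[t,T]}e^{V_l}\Lambda(\dd l).
\]
Let $(y+h,p+g)$ be a control with $\int_0^Tu_t|g_t|/p_t\,\dd t<\infty$. In the risky
case, the right derivative of $\cL$ at $(y,p)$ in the direction $(h,g)$ is
\begin{equation}\label{der}
\int_0^T\Big(\frac{\gamma_1u_t}{p_t}-\widetilde A_t\Big)g_t\,\dd t+(A\theta-By,h)_T .
\end{equation}
In the riskless case the last term is replaced by
$(A\theta,h)_T-f'(0)\Lambda(\{T\})\|h\|_T$. To see this, differentiate \eqref{uQ} and
$L_t$ under the integrals and apply Fubini's theorem. The derivative of $f(\|y\|_t)$ is
$w(s_t)(y,h)_t$ if $s_t>0$ and $f'(0)\|h\|_t$ if $s_t=0$, and Lemma~\ref{le:contact}
tells which case occurs on $\cC$. Dominated convergence applies because
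$|(1+\xi)^{\gamma_1}-1|\le|\xi|$ for $\xi\ge-1$, and because $H^i_t$ and $L_t$ are
Lipschitz along the segment, uniformly in $t$.

The function $D=e^{-V}\widetilde A-A$ is absolutely continuous, with $D_T=0$ and
\[
\dot D=\gamma_1u-p\widetilde A=\gamma_1u-vA-vD .
\]
Hence \eqref{focv} is equivalent to
\begin{equation}\label{focp}
\gamma_1u_t=p_t\widetilde A_t\quad\text{a.e.},
\end{equation}
and each of the two implies $A=e^{-V}\widetilde A$.

\emph{Step 4: necessity.} We use the following multiplier theorem
\cite[Section 8.3]{Lu}. Suppose that a concave functional attains its maximum on a
convex set under a concave constraint ``$\ge0$'' with values in $C[0,T]$, and that some
point of the set satisfies the constraint strictly on $[0,T]$. Then there is a finite
nonnegative measure, carried by the dates at which the constraint is active, such that
the maximizer also maximizes the Lagrangian on the whole convex set.

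Let $(y,p)$ be optimal. Take the convex set of pairs $(h,\eta)\in L^2\times L^\infty$
for which $(y+h,p(1+\eta))$ is a control, with the constraint $L-b\ge0$. As functional
take the derivative of $J$ at $(y,p)$ in the direction $(h,p\eta)$, which is linear.
It is nonpositive at feasible points, because the feasible set is convex. So $(0,0)$
is a maximizer. The point $(-y,-1)$ gives $L\equiv0>b$. The theorem provides $\Lambda$
on $\cC$. Differentiating its Lagrangian along rays from $(0,0)$, we find that the
derivative in Step~3 is nonpositive for all $h\in L^2$ and all $g=p\eta$ with
$\|\eta\|_\infty$ small. This gives \eqref{focp} and \eqref{focy}.

\emph{Step 5: concavity under \textup{(C)}.} Condition (C) forces $\bar\gamma<1$. Put
$q_i=1/(1-\gamma_i)$ and $\bar q=\max(q_1,q_2)$. Let $\cK$ be the convex set of those
$y$ for which $y_t$ lies a.e.\ on the segment from $0$ to $\bar q\theta_t$. It contains
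the $y$-component of every extremal, because $B\ge(1-\bar\gamma)A$. Completing the
square gives
\[
e^{\gamma_iH^i_t(y)}=e^{\gamma_iq_i\|\theta\|_t^2/2}\,\Gamma^i_t(y)^{1-\gamma_i},
\qquad \Gamma^i_t(y)=e^{-\gamma_i\|y-q_i\theta\|_t^2/2}.
\]
The second derivative of $\Gamma^i_t$ in the direction $h$ is
\[
\gamma_i\Gamma^i_t\big(\gamma_i(y-q_i\theta,h)_t^2-\|h\|_t^2\big)
\le\gamma_i\Gamma^i_t\|h\|_t^2\big(\gamma_i\|y-q_i\theta\|_t^2-1\big).
\]
On $\cK$ we have $\gamma_i\|y-q_i\theta\|_t^2\le\bar\gamma\bar q^2\|\theta\|_T^2\le1$,
so $\Gamma^i_t$ is concave there. The function $\Gamma^2_T$ is strictly concave, since
$\gamma_2\|y-q_2\theta\|_T^2<1$ inside any nondegenerate segment of $\cK$.

The map $(\xi,\Gamma)\mapsto\xi^{\gamma_i}\Gamma^{1-\gamma_i}$ is concave and increasing
in each variable. By \eqref{uQ}, $J$ is therefore concave on the controls with
$y\in\cK$. It is strictly concave. Indeed, if two controls differ in $y$, strictness
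comes from $Q$, and if they differ only in $p$, it comes from $P_0$.

\emph{Step 6: sufficiency under \textup{(C)}.} Let $(y^*,p^*)$ be an extremal with
measure $\Lambda$, and let $(y,p)$ be feasible. Let $\widehat y_t$ be the point nearest
to $y_t$ on the segment from $0$ to $\bar q\theta_t$. This projection does not increase
the distance to any of $0$, $\theta_t$, $q_1\theta_t$, $q_2\theta_t$. Hence it does not
decrease $J$. Nor does it decrease $L_t$, because
\[
(y,\theta)_t-f(\|y\|_t)=\tfrac12\|\theta\|_t^2-\tfrac12\|y-\theta\|_t^2
-\big(f(\|y\|_t)-\tfrac12\|y\|_t^2\big)
\]
and $f(\rho)-\rho^2/2$ is increasing.

By \eqref{focp} the ratio $u^*/p^*$ is bounded. So Step~3 applies at $(y^*,p^*)$ in the
direction $(\widehat y-y^*,p-p^*)$, and the derivative is nonpositive. By Step~5, $\cL$
is concave along this segment. Thus
\[
J(y,p)\le J(\widehat y,p)\le\cL(\widehat y,p)\le\cL(y^*,p^*)=J(y^*,p^*).
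\]
Every extremal is therefore optimal. By strict concavity there is only one. \qed

\begin{remark}\label{re:T}
The same proof applies to the problem with the single constraint $L_T\ge b$. One
replaces $C[0,T]$ by $\mathbb R$, and in the definition of an extremal one requires
$L_T\ge b$ and a measure carried by $\cC\cap\{T\}$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:riskless}}

(i) For a riskless extremal, $\Lambda=\lambda\delta_T$ by Lemma~\ref{le:contact}, and
$\lambda>0$ by \eqref{focy}. Hence $K_T=\zeta$. The function $\widetilde A$ is constant,
so \eqref{focp} makes $p_t$ proportional to $e^{q\gamma_1R_t}$. Thus $p=\zeta\dot\tau$,
and the control is $\varsigma^0$.

For $\varsigma^0$ we have $\gamma_1u/p\equiv A^0=\gamma_1G_1\zeta^{\gamma_1-1}$ and
$\gamma_2Q=A^0(1-\zeta)\chi$. So \eqref{focp} holds exactly when
$\lambda=A^0(1-\zeta)(1-\chi)$, and then $A_t=A^0(1-\zeta\tau_t)$. Condition
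\eqref{focy} becomes
\[
\|(1-\zeta\tau)\theta\|_T\le f'(0)(1-\zeta)(1-\chi).
\]
This inequality implies $\lambda>0$. It is equivalent to $\Psi(\zeta)\le f'(0)$, that
is, to $\zeta\le\zeta_0$.

(ii) This follows from (i) and Theorem~\ref{th:gen}.

(iii) Condition \eqref{suff} implies $f'(0)>\|\theta\|_T$. With
$\beta=\|\theta\|_T/(f'(0)-\|\theta\|_T)$ it reads
$(1-\zeta)(1-\chi)\ge\beta/(1+\beta)$. Take a feasible control and put $\kappa=K_T$,
$\rho=\|y\|_T$ and $\delta=\ln\frac{1-\kappa}{1-\zeta}$. The constraint at $T$ and the
convexity of $f$ give $\delta\ge(f'(0)-\|\theta\|_T)\rho\ge0$. Hence
$H^i_t(y)\le\rho\|\theta\|_T\le\beta\delta$. H\"older's inequality, applied as
in~\cite{KP}, yields
\[
J\le G_1(\kappa e^{\beta\delta})^{\gamma_1}
+G_2\big((1-\kappa)e^{\beta\delta}\big)^{\gamma_2}.
\]
We bound the two powers by their tangents at $\zeta$ and $1-\zeta$, and insert
$1-\kappa=(1-\zeta)e^\delta$. This gives
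\begin{align*}
J-G(\zeta)&\le A^0\Big(e^{\beta\delta}-1-(1-\zeta)(1-\chi)\big(e^{(1+\beta)\delta}-1\big)\Big)\\
&\le A^0\beta\Big(\frac{e^{\beta\delta}-1}\beta-\frac{e^{(1+\beta)\delta}-1}{1+\beta}\Big).
\end{align*}
The last expression is negative for $\delta>0$. If $\delta=0$, then $y=0$ and
$\kappa=\zeta$, and H\"older's inequality is strict unless $p=\zeta\dot\tau$.

(iv) If $f'(0)>\|\theta\|_T$, then \eqref{suff} holds for small $\zeta$, because
$\chi(0+)=0$. Otherwise $\zeta_0=0$ and (i) applies. \qed

\subsection{Proof of Theorem~\ref{th:mat}}

For a risky extremal, $A\ge\gamma_2Q>0$ on $[0,T]$ and $B>0$ on $[0,T)$. By
\eqref{focv} and \eqref{focy} we may work with the versions
\begin{equation}\label{vers}
y_t=k_t\theta_t,\qquad k_t=\frac{A_t}{B_t},\qquad
v_t=\Big(\frac{\gamma_1x^{\gamma_1}e^{\gamma_1(R_t-V_t+H^1_t(y))}}{A_t}\Big)^q .
\end{equation}
The next lemma holds for Problem~\ref{P} and for the problem of Remark~\ref{re:T}.

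\begin{lemma}\label{le:diff}
\textup{(a)} Consider a risky extremal whose measure has no atoms in $[0,T)$, and put
$\dd\nu=\dd\Lambda/A$. Then \eqref{term} holds, and on $[0,T)$
\begin{equation}\label{meas}
\dd k=-akv\,\dd t+k(kw-1)\,\dd\nu,\qquad \dd v=v(v+m)\,\dd t+qv\,\dd\nu .
\end{equation}
\textup{(b)} Consider a feasible trajectory satisfying \eqref{term}. Let $n\ge0$ be
locally bounded on $[0,T)$ and vanish off $\cC$; for the problem of Remark~\ref{re:T}
let $n=0$. Then the trajectory is an extremal, with $\dd\Lambda=An\,\dd t$ on $[0,T)$.
\end{lemma}

\begin{proof}
(a) By \eqref{AB} and \eqref{focv},
\begin{equation}\label{dAB}
\dd A=-A(v\,\dd t+\dd\nu),\qquad \dd B=-A\big((1-\gamma_1)v\,\dd t+w\,\dd\nu\big).
\end{equation}
These functions are continuous and of bounded variation. Since
$m=q\gamma_1(r+\dot H^1)$, logarithmic differentiation of \eqref{vers} gives
\eqref{meas}. Both $A$ and $B$ are left continuous at $T$. Hence
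$\omega=\gamma_2Q/A_T$ and $1-\omega=\Lambda(\{T\})/A_T$, which gives \eqref{term}.

(b) Put $\widehat A=\gamma_1u/v$ and $\widehat B=\widehat A/k$. By \eqref{ode} they
satisfy \eqref{dAB} with $\dd\nu=n\,\dd t$. The measure
$\Lambda=\widehat An\,\dd t+(1-\omega)\widehat A_T\delta_T$ is nonnegative and carried
by $\cC$. It is finite because $\widehat A$ is positive and decreasing. For this
$\Lambda$, the functions \eqref{AB} have the same differentials as $\widehat A$ and
$\widehat B$, and by \eqref{term} the same limits at $T$. So $A=\widehat A$ and
$B=\widehat B$, which is \eqref{focv} and \eqref{focy}.
\end{proof}

Take a solution of the problem with the single constraint $L_T\ge b$. It exists and is
an extremal by Remark~\ref{re:T}. We show that $L_t\ge L_T$ for all $t$. On the initial
interval where $s_t=0$, the function $L=-V$ decreases. By continuity it remains to
treat a risky solution at times with $s_t>0$. There
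\[
\dot L=|\theta_t|^2k\Big(1-\frac{kw}2\Big)-v .
\]
By Lemma~\ref{le:diff}, system \eqref{ode} holds with $n=0$. So $1/k=1/q+C_1e^V$.

If $C_1\le0$, then $k$ is nondecreasing and $\sqrt{s_t}\le k_t\|\theta\|_T$. Hence
$k_tw(s_t)\ge z/\|\theta\|_T\ge2$, and $L$ decreases.

If $C_1>0$, then $k<q$, and both $k_t$ and $w(s_t)$ are nonincreasing. If
$k_Tw(s_T)\ge2$, then again $L$ decreases. Otherwise put $\rho=\|y\|_T$. We have
$k_T<2\rho/f'(\rho)$ and $k_0\ge\rho/\|\theta\|_T$. Therefore
\[
e^{V_T}\ge\frac{k_0}{k_T}\ge\frac{f'(\rho)}z,\qquad\text{and so}\qquad
V_T\ge1-\frac z{f'(\rho)}\ge\frac\rho{f'(\rho)}=\frac1{w(s_T)} .
\]
Since $r\ge0$ and $k<q$, we have $m\ge0$. So $v$ increases, and
$V_T-V_t\ge(T-t)V_T/T$. Moreover $k(1-kw/2)\le1/(2w)\le1/(2w(s_T))$. Using
$|\theta|^2\le2/T$ we obtain
\[
L_T-L_t\le\frac{T-t}T\Big(\frac1{w(s_T)}-V_T\Big)\le0 .
\]

Thus every solution of the relaxed problem is feasible for Problem~\ref{P}, and the
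two problems have the same solutions. Formula \eqref{val} follows from
$A_t=A_0e^{-V_t}$, $A_0=\gamma_1x^{\gamma_1}v_0^{\gamma_1-1}$, $\gamma_1P_0=A_0-A_T$ and
$\gamma_2Q=\omega A_T$.

Finally, let (C) hold and $\zeta>\zeta_0$. The solution is risky, so a trajectory as
in the theorem exists. Any such trajectory is an extremal of the relaxed problem by
Lemma~\ref{le:diff}(b), so its control is unique by Remark~\ref{re:T}. The control
determines $C_1$, and hence $k$. \qed

\subsection{Proof of Theorem~\ref{th:const}}

The following lemma prevents a second contact before maturity.

\begin{lemma}\label{le:shape}
Let $r\ge0$ and $|\theta|^2=\vartheta>0$ be constant. Let $k,v,s>0$ solve the
differential equations \eqref{ode} with $n=0$ on $[t',t'']$. If $N$ vanishes at $t'$
and at $t''$, then $N\le0$ on $[t',t'']$.
\end{lemma}

\begin{proof}
We have
\[
\dot a=a(1-a)v,\qquad m=q\gamma_1\Big(r+\vartheta k\,\frac{1+a}2\Big),\qquad
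\dot m=-q\gamma_1\vartheta ka^2v .
\]
In particular, either $a\ge0$ on the whole interval or $a<0$ on the whole interval.

\emph{Case $a\ge0$.} Here $a<1$ and $m>0$. Put $S=(1+a)v+m>0$. Then
\[
\dot S=v\big(S+a(1-a)v+am-q\gamma_1\vartheta ka^2\big)\ge vS,
\]
because $m\ge q\gamma_1\vartheta ka$. Since $\dot a\le av$, the ratio $a/S$ is
nonincreasing. Differentiating $N/k=v/k+\vartheta(kw/2-1)$ gives
\[
\frac{\dd}{\dd t}\frac Nk=\frac{vS}k\,(1-Z),\qquad
Z=\frac\vartheta2\Big(k^2w\,\frac aS+\frac{\vartheta k^4|w'|}{vS}\Big).
\]
Along the solution $k$ is nonincreasing, and so are $w$ and $|w'|$ by \eqref{fw}. The
functions $v$ and $S$ increase. Hence $Z$ is nonincreasing. The derivative of $N/k$ can
therefore change sign only from negative to positive. So $N/k$ is at most the larger
of its two end values, which are zero.

\emph{Case $a<0$.} Here $k>q>1$ and $\dot k=|a|kv>0$. At $t''$ the equation $N=0$ gives
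$kw<2$. Hence $k<2$ on the whole interval, and so $|a|<1$ and $m>0$. We show that $N$
is convex. First,
\[
\frac{\ddot k}{\dot k}=(1+|a|)v+|a|v+(v+m)\ge4|a|v=\frac{4\dot k}k .
\]
Second, since $q\gamma_1<k$,
\[
\ddot v=v(v+m)(2v+m)+v\dot m\ge-q\gamma_1\vartheta ka^2v^2\ge-\vartheta\dot k^2 .
\]
Differentiating \eqref{N} twice, and writing $\xi=\vartheta k^3$, we get
\[
\ddot N=\ddot v+\vartheta\Big(w\dot k^2+(kw-1)\ddot k+3w'\dot k\,\xi
+\frac{w''}2\,\xi^2\Big).
\]
As $k>1$, we have $(kw-1)\ddot k\ge4(w-1/k)\dot k^2\ge4(w-1)\dot k^2$. Consequently
\[
\frac{\ddot N}\vartheta\ge5(w-1)\dot k^2+3w'\dot k\,\xi+\frac{w''}2\,\xi^2 .
\]
This quadratic form in $(\dot k,\xi)$ has a positive leading coefficient, and its
discriminant $9(w')^2-10(w-1)w''$ is negative by \eqref{fw}. So $N$ is convex, and the
claim follows.
\end{proof}

For a riskless extremal, (i) is contained in Lemma~\ref{le:contact}. Take a risky
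extremal, with the versions \eqref{vers}. On $(0,T)$ we have $s_t>0$, the function $N$
has one-sided limits, and $L$ is locally absolutely continuous with $\dot L=-N$ a.e.
Put $\cC^\circ=\cC\cap(0,T)$.

\emph{Step 1: there are no atoms before $T$.} At $t\in\cC^\circ$ the function $L$ has a
minimum, so
\begin{equation}\label{sign}
N(t-)\ge0\ge N(t+).
\end{equation}
Suppose that $\lambda=\Lambda(\{t\})>0$. Across $t$, the function $A$ falls by $\lambda$
and $B$ falls by $w(s_t)\lambda$, and both stay positive. So $v$ jumps strictly upwards.
In $kw-1=(Aw-B)/B$ the numerator is unchanged and the denominator falls. Hence
$(kw-1)^2$ does not decrease. Since
\[
N=v+\frac\vartheta{2w}\big((kw-1)^2-1\big),
\]
we get $N(t+)>N(t-)$, contrary to \eqref{sign}. Thus $\Lambda$ has no atoms in $[0,T)$.
It follows that $k$ and $v$ are continuous there, that Lemma~\ref{le:diff}(a) applies,
and that $N=0$ on $\cC^\circ$.

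\emph{Step 2: $\cC^\circ$ is connected.} Otherwise there are $t'<t''$ in $\cC^\circ$
with $L>b$ on $(t',t'')$. The measure $\nu$ vanishes on $[t',t'']$. By
Lemma~\ref{le:shape}, $L$ is nondecreasing on this interval. This contradicts
$L_{t''}=b$, and (i) is proved.

\emph{Step 3: the three phases.} If $\cC^\circ$ has at most one point, then $\nu=0$ on
$[0,T)$. The extremal is then the three-phase control with $t_2=0$.

Otherwise put $t_1=\min\cC^\circ>0$ and $t_2=\sup\cC^\circ$. If $N$ had a zero
$t'\in(0,t_1)$, Lemma~\ref{le:shape} would give $L_{t'}\le L_{t_1}=b$, contrary to the
choice of $t_1$. So $t_1$ is the first zero of $N$. On $(t_1,t_2)$ we have $N=0$, and
\eqref{meas} gives
\[
0=\dd N=\Big(v(v+m)-\vartheta(kw-1)akv+\frac{\vartheta^2k^4w'}2\Big)\dd t
+\big(qv+\vartheta k(kw-1)^2\big)\,\dd\nu .
\]
Hence $\dd\nu=n^*\,\dd t$ on $(t_1,t_2)$, and $n^*\ge0$ there. On the rest of $[0,T)$
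the measure $\nu$ vanishes. So the extremal is a three-phase control with the
properties in (ii).

\emph{Step 4: the converse.} Take a three-phase control with the properties in (ii).
If $t_2>t_1$, then $\dot N=0$ on $(t_1,t_2)$ by \eqref{nstar}. Since $N=0$ and $L=b$ at
$t_1$, the same holds on the whole of this interval. In all cases, therefore, $n\ge0$
vanishes off $\cC$, and the control is an extremal by Lemma~\ref{le:diff}(b). This
proves (ii). Part (iii) follows from (ii) and Theorems~\ref{th:gen}
and~\ref{th:riskless}. \qed

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{theorem}{0}

\subsection{A Lemma on the Gaussian Tail}

\begin{lemma}\label{le:f}
For VaR and for ES, the function $f$ is convex, $f(0)=0$, and \eqref{fw} holds.
\end{lemma}

\begin{proof}
Clearly $f(0)=0$. Put $j(\rho)=f'(\rho)-\rho$. We first show that
\[
j\ge z,\qquad -1<j'\le0,\qquad j''\ge0,\qquad -\rho j'\le2j .
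\]
For VaR this is clear, as $j\equiv z$. For ES we have $f'(\rho)=h(\xi)$, where
$\xi=z+\rho$ and $h(\xi)=\varphi(\xi)/\int_\xi^\infty\varphi(l)\,\dd l$ is the normal
hazard rate. Sampford~\cite{Sa} proved that $0<h'<1$ and $h''>0$, which gives the
second and third properties. Let $M_i=\int_0^\infty l^ie^{-\xi l-l^2/2}\,\dd l$. Then
$h=1/M_0$, and integration by parts gives $\xi M_0+M_1=1$ and $\xi M_2+M_3=2M_1$. Hence
$j=z+M_1/M_0\ge z$ and
\[
-\rho j'=\rho\Big(\frac{M_2}{M_0}-\frac{M_1^2}{M_0^2}\Big)
\le\frac{\xi M_2}{M_0}\le\frac{2M_1}{M_0}\le2j .
\]

It follows that $f''=1+j'>0$ and $f'\ge z+\rho$. With $s=\rho^2$ we compute
\[
w-1=\frac j\rho,\qquad w'=-\frac{j-\rho j'}{2\rho^3},\qquad
w''=\frac{\rho^2j''+3(j-\rho j')}{4\rho^5}.
\]
Since $0<j-\rho j'\le3j$ and $j''\ge0$, we obtain $w>1$, $w'<0$ and
$(w')^2\le(w-1)w''$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} Basak, S., Shapiro, A.: Value-at-Risk-based risk management: optimal
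policies and asset prices. \emph{Rev. Financ. Stud.} \textbf{14}, 371--405 (2001)

\bibitem{CP} Chouaf, B., Pergamenchtchikov, S.: Optimal investment with bounded VaR
for power utility functions. arXiv:1002.3681 (2010)

\bibitem{EKK} Emmer, S., Kl\"uppelberg, C., Korn, R.: Optimal portfolios with bounded
Capital-at-Risk. \emph{Math. Finance} \textbf{11}, 365--384 (2001)

\bibitem{HSV} Hartl, R.F., Sethi, S.P., Vickson, R.G.: A survey of the maximum
principles for optimal control problems with state constraints. \emph{SIAM Rev.}
\textbf{37}, 181--218 (1995)

\bibitem{HPS} Hu, A., Pesenti, S.M., Shi, X.: Dynamic portfolio optimization under
CVaR constraints. arXiv:2608.20179 (2026)

\bibitem{KP} Kl\"uppelberg, C., Pergamenchtchikov, S.: Optimal consumption and
investment with bounded downside risk for power utility functions. In:
\emph{Optimality and Risk: Modern Trends in Mathematical Finance}, pp.~133--169.
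Springer (2009). arXiv:1002.2487

\bibitem{KPlog} Kl\"uppelberg, C., Pergamenchtchikov, S.: Optimal consumption and
investment with bounded downside risk measures for logarithmic utility functions. In:
\emph{Advanced Financial Modelling}, Radon Ser. Comput. Appl. Math. \textbf{8},
pp.~245--273. De Gruyter, Berlin (2009). arXiv:1002.2486

\bibitem{Lu} Luenberger, D.G.: \emph{Optimization by Vector Space Methods.} Wiley, New
York (1969)

\bibitem{Me} Merton, R.C.: \emph{Continuous-Time Finance.} Blackwell, Cambridge MA
(1990)

\bibitem{Ng} Nguyen, T.H.: Optimal investment and consumption with downside risk
constraint in jump-diffusion models. arXiv:1604.05584 (2016)

\bibitem{Sa} Sampford, M.R.: Some inequalities on Mill's ratio and related functions.
\emph{Ann. Math. Statist.} \textbf{24}, 130--132 (1953)

\end{thebibliography}
\end{document}
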